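# The exact minimax misclassification rate of feature selection in sparse linear discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the misclassification rate of sparse linear discriminant analysis (LDA) depends on the strengths of the relevant features. Suppose that $p_0$ of $p$ features are relevant, with standardized strengths $t_j$, and let $L=\log(p/p_0)$. We construct a rule whose expected log-ratio to the Bayes error is at most $(1+o(1))\kappa_n\sum_j\{1+2L\bar\Phi(t_j-\sqrt{2L})\}$, where $\kappa_n$ is explicit and $\bar\Phi$ is the normal tail. The bound holds for every covariance matrix when $p_0L^2\log L=o(n)$, and the rule needs to know only $p_0$. Under bounded eigenvalues and a minimum signal condition, we find the minimax value with its exact constant. This covers the whole transition from $2p_0L\kappa_n$ down to the oracle value $p_0\kappa_n$. For sparser problems, a polynomial-time two-stage rule attains the oracle value at the optimal signal threshold.

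## 1. Introduction

A gene expression study typically measures thousands of features on a few dozen subjects. In this setting the plug-in version of Fisher's rule breaks down (Bickel and Levina, 2004). A common remedy is to assume that the discriminant direction has only $p_0$ nonzero entries and to estimate it directly, as in Cai and Liu (2011), Fan et al. (2012) and Mai et al. (2012).

Wang et al. (2013) proposed a two-stage LDA (TLDA), which selects features by $l_1$ minimization and then refits Fisher's rule. Let $R$ be the Bayes error, $\Delta_p$ the separation of the classes and $c_p$ the smallest nonzero coefficient. They assume bounded eigenvalues, $p_0=o(\sqrt{n/\log p})$ and $c_p^2\gg\Delta_pp_0\sqrt{\log p/n}$. Their main theorem states that the error $R_n$ of TLDA satisfies
$$R_n/R-1=O\big(p_0\Delta_p\sqrt{\log p_0/n}\big)$$
when the right side tends to zero.

Later work has followed two lines. The first concerns the support. Kolar and Liu (2015) and Gaynanova and Kolar (2015) obtained the optimal scaling for exact recovery by convex methods under an irrepresentable condition, and the former also analyzed exhaustive search. The second concerns the worst case over all sparse directions. Cai and Zhang (2019) proved that the minimax excess error has order $p_0\log p/n$ for bounded $\Delta_p$. Neither line describes how the error changes with the strengths of the features.

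That question has been studied for estimation in simpler models. In the Gaussian sequence model, Ndaoud (2019) located the signal level at which the oracle risk becomes attainable. Inside the transition his bounds differ by a factor of four, and his estimator uses the signal level. Ndaoud (2020) obtained the constants on the two sides of the transition for regression with nearly orthogonal designs; see Zhang et al. (2025) for related rates. For multiple testing in the sequence model, Abraham et al. (2024) found a normal tail profile at the boundary, allowing unequal signals.

In this article we resolve the transition for LDA with unknown covariance. We first bound the error feature by feature, with no minimum signal condition and no upper bound on the eigenvalues or on $\Delta_p$. We then prove a lower bound over all classifiers, linear or not. Finally, we obtain the exact minimax constant as a function of $c_p$.

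Section 2 presents the rule and the main theorems. Section 3 gives a polynomial-time version, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2. Methods

We observe independent samples of sizes $n_1$ and $n_2$ from $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$, with $\Sigma$ positive definite. Put $n=n_1+n_2$, $n_0=4n_1n_2/n$ and
$$\mu_a=\frac{\mu_1+\mu_2}2,\qquad \mu_d=\frac{\mu_1-\mu_2}2,\qquad \beta=\Sigma^{-1}\mu_d,\qquad \Delta_p=\mu_d^T\Sigma^{-1}\mu_d .$$
With equal prior probabilities, Fisher's rule has error $R=\bar\Phi(\Delta_p^{1/2})$. For a trained classifier with conditional error $R_n$, our loss is $\log(R_n/R)$. It is equivalent to $R_n/R-1$ when either tends to zero.

For a vector $a$, let $|a|$ be its Euclidean norm, $|a|_0$ its number of nonzero entries and $|a|_{(j)}$ its $j$th largest absolute entry. Let $|a|_{2,p_0}^2=\sum_{j\le p_0}|a|_{(j)}^2$. The constant $C$ may change between occurrences. With $\lambda=\lambda_{\min}(\Sigma)$ and $H=\phi/\bar\Phi$, define
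$$\sigma_n^2=\frac1{n_0}+\frac{\Delta_p}n,\qquad \kappa_n=\frac{\sigma_n^2H(\Delta_p^{1/2})}{2\Delta_p^{1/2}},\qquad t_j=\frac{\lambda^{1/2}|\beta|_{(j)}}{\sigma_n},\tag{1}$$
$$L=\log(p/p_0),\qquad \tau=\sqrt{2L},\qquad q(t)=2L\,\bar\Phi(t-\tau).$$
Here $\kappa_n$ is the classical cost of estimating one coefficient (Efron, 1975). We will see that $\kappa_nq(t_j)$ is the cost of locating the $j$th feature.

Our regularity conditions are as follows.

- **(C1)** $|\beta|_0\le p_0$, $c_0^{-1}\le n_1/n_2\le c_0$ and $\Delta_p\ge c_0^{-1}$, for a constant $c_0>1$.
- **(C2)** $p_0\to\infty$, $L\to\infty$ and $p_0L=o(n)$.
- **(C3)** $p_0L^2\log L=o(n)$.

Under (C1), $\kappa_n\asymp\sigma_n^2\asymp\Delta_p/n$. The tuning sequences are
$$\epsilon=C_0\sqrt{(p_0L+\log n)/n},\qquad \eta=\epsilon\sqrt L/\delta+L^{-1/4},$$
where $C_0$ is a large absolute constant and $\delta\to0$ satisfies $\delta^3\ge\epsilon+1/p_0+1/L$. Thus $\eta=o(\tau)$. Under (C3) we take $\delta^3=\epsilon\sqrt{L\log L}+1/p_0+1/L$, so that $\eta\sqrt{\log L}\to0$.

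Fisher's direction is proportional to a least squares coefficient (see Mai et al., 2012). A slight randomization turns this into an exact regression model. Helmert's transformation of the samples gives the following independent quantities: the grand mean $\bar X$, the vector $\hat\mu_d=(\bar X_1-\bar X_2)/2$, and $Z_1,\dots,Z_N\sim N_p(0,\Sigma)$, where $N=n-2$. Draw $y\sim N(0,I_N)$ conditionally on $\rho=|y|/\sqrt{(1+\epsilon)N}\le1$. Let $O_y$ be an orthogonal matrix with first column $y/|y|$, and set
$$\mathbf X=O_y\big(\rho\sqrt{n_0}\,\hat\mu_d+\sqrt{1-\rho^2}Z_N,\ Z_1,\dots,Z_{N-1}\big)^T,\qquad \gamma^2=\frac{n_0}{(1+\epsilon)N}.$$

**Proposition 2.1.** *The law of $(\mathbf X,y)$ is obtained by conditioning on $\rho\le1$ in the model $\mathbf X=\gamma y\mu_d^T+\mathbf Z$, where $y\sim N(0,I_N)$ is independent of $\mathbf Z$, and $\mathbf Z$ has independent $N_p(0,\Sigma)$ rows. Before conditioning, the rows of $\mathbf X$ are independent $N_p(0,\Gamma)$ with $\Gamma=\Sigma+\gamma^2\mu_d\mu_d^T$, and*
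$$y=\mathbf Xb+\sigma\xi,\qquad \sigma^2=(1+\gamma^2\Delta_p)^{-1},\qquad b=\gamma\sigma^2\beta,$$
*where $\xi\sim N(0,I_N)$ is independent of $\mathbf X$.*

Given an estimate $\hat b$, we assign $x$ to class 1 if
$$\hat b^T\Big(x-\bar X+\rho_0\frac{\mathbf X^Ty}{\gamma|y|^2}\Big)>0,\qquad \rho_0=\frac{n_1-n_2}n.\tag{2}$$

To select features we use debiasing, an idea of Zhang and Zhang (2014) and Javanmard and Montanari (2014). We control the bias over sets of coordinates. Let $W\in\mathbb R^{N\times p}$, with columns $W_j$, and $\omega>0$ minimize $\omega$ subject to
$$\max_j|W_j|\le\omega,\qquad |(I-W^T\mathbf X)h|_{2,p_0}\le\epsilon\omega|\mathbf Xh|\quad\text{whenever }|h|_0\le3p_0.\tag{3}$$
For a vector $v$ and a scale estimate $\hat\sigma$, put
$$z(v)=v+W^T(y-\mathbf Xv),\qquad \mathrm{Sel}(v)=\{j:|z_j(v)|>\hat\sigma(\tau|W_j|+3\eta\omega)\}.\tag{4}$$
If this set has more than $p_0$ elements, we keep the $p_0$ with the largest $|z_j(v)|$.

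Features that escape selection are handled by a progressive mixture (Yang and Barron, 1999), in a continuous form related to George et al. (2006). Let $P_S$ project onto the columns of $\mathbf X$ indexed by $S$. Given $S$, the set $J$ ranges over subsets of $S^c$ with $|J|\le p_0$.

**Algorithm 1.**

1. Solve (3), and put $\hat\sigma^2=\min_{|S|\le p_0}|P_S^\perp y|^2/N$.
2. For a set $S$, let $J(S)$ minimize $|P_{S\cup J}^\perp y|^2+11\hat\sigma^2L|J|$, and let $v(S)$ be the least squares estimate on $S\cup J(S)$. Starting from $S=\emptyset$, apply $S\leftarrow\mathrm{Sel}(v(S))$ a total of $\lceil L\rceil+1$ times. Call the result $\mathcal A^*$.
3. Let $N\hat\varsigma^2$ be the minimum of the criterion in Step 2 at $S=\mathcal A^*$. Round $\log\hat\varsigma$ to the nearest multiple of $N^{-1/2}$.
4. Take $S=\mathcal A^*$ and $\varsigma=\hat\varsigma$. Let $Y_r=ry/\varsigma+\mathbb B^0_r$, where $\mathbb B^0$ is an independent Brownian bridge in $\mathbb R^N$. With $Q_J=P_{S\cup J}-P_S$ and $L_\delta=(1+2\delta)L$, define $v_{J,r}$, supported on $S\cup J$, and probability weights $w_J(r)$ by
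$$\mathbf Xv_{J,r}=P_Sy+\varsigma Q_JY_r/r,\qquad w_J(r)\propto r^{-|J|/2}\exp\{|Q_JY_r|^2/(2r)-L_\delta|J|\}.$$
5. Use (2) with $\hat b=(1-\delta)^{-1}\int_\delta^1\sum_Jw_J(r)v_{J,r}\,dr$.

**Theorem 2.1.** *Under (C1) and (C2), Algorithm 1 satisfies, uniformly in $(\mu_1,\mu_2,\Sigma)$,*
$$E\log(R_n/R)\le(1+C\delta)\,\kappa_n\sum_{j=1}^{p_0}\{1+q(t_j-6\eta)\}.$$
*If (C3) also holds, then*
$$E\log(R_n/R)\le(1+o(1))\,\kappa_n\sum_{j=1}^{p_0}\{1+q(t_j)\}.\tag{5}$$

For the lower bound, fix constants $c_1,c_2>1$. Let $\lambda>0$, $\Delta\ge2/c_0$ and $a_1\ge\dots\ge a_{p_0}\ge0$, all possibly depending on $n$. Let $\Theta$ consist of the parameters with
$$|\beta|_0\le p_0,\quad |\beta|_{(j)}\ge a_j,\quad \lambda\le\lambda_{\min}(\Sigma)\le\lambda_{\max}(\Sigma)\le c_1\lambda,\quad (1-1/L)\Delta\le\Delta_p\le\Delta .$$
This class is empty if $\lambda\sum a_j^2>\Delta$, so we assume $\lambda\sum a_j^2\le\Delta/c_2$. In the next two theorems, (1) is evaluated at $\lambda$, $\Delta$ and $a_j$. Write
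$$\mathcal R=\inf\,\sup_\Theta E\log(R_n/R),$$
where the infimum is over all classifiers, possibly randomized.

**Theorem 2.2.** *Let $\Psi=\sum_j\max\{1,q(t_j)\}$. If (C1)–(C3) hold and $\kappa_n(L+\Psi)\to0$, then $\mathcal R\ge(1-o(1))\kappa_n\Psi$.*

The sum in (5) is at most $2\Psi$. It equals $(1+o(1))\Psi$ unless a positive fraction of the features have $q(t_j)\asymp1$. For the minimum signal condition of Wang et al. (2013) we also settle this remaining case.

Let $\mathrm{mmse}(F)$ be the Bayes mean squared error for estimating $\theta\sim F$ from one $N(\theta,1)$ observation. Define
$$G(c)=\sup_F\{cF(\{0\})+\mathrm{mmse}(F)\},$$
where $F$ ranges over compactly supported distributions on $[0,\infty)$. This is a one-sided form of a problem of Bickel (1983). The function $G$ is 1-Lipschitz, and
$$\max(1,c)\le G(c)\le\max(1,c+1/2).\tag{6}$$
The first inequality follows from diffuse priors and the point mass at zero. The second holds because the estimator $\max(x,0)$ has risk $1/2$ at zero and at most $1$ on $(0,\infty)$.

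**Theorem 2.3.** *Let $a_1=\dots=a_{p_0}=a$ and $t=\lambda^{1/2}a/\sigma_n$. Under the conditions of Theorem 2.2,*
$$\mathcal R=(1+o(1))\,\kappa_n\,p_0\,G\big(2L\bar\Phi(t-\sqrt{2L})\big).$$

*Remark 2.1.* Write $t=\sqrt{2L}+x$. For any fixed $c>0$, Theorem 2.3 gives
$$\mathcal R\sim\begin{cases}2p_0L\bar\Phi(x)\kappa_n,&x\le\sqrt{2\log L}-c,\\ p_0\kappa_n,&x\ge\sqrt{2\log L}.\end{cases}$$
The threshold for the oracle value is therefore $t=\sqrt{2L}+\sqrt{2\log L}+o(1)$. In both ranges Algorithm 1 is asymptotically minimax without knowing $a$, $\lambda$ or $\Delta$. It remains so when the bound on $\lambda_{\max}(\Sigma)$ is removed from $\Theta$.

*Remark 2.2.* In the notation of Wang et al. (2013), $c_p=2a$. For growing $p_0$ and $p/p_0$, Theorem 2.1 improves their rate from $p_0\Delta_p\sqrt{\log p_0/n}$ to $p_0\Delta_p/n$. It weakens their signal condition to $c_p^2\ge C\Delta_pL/n$ and their sparsity condition to $p_0L=o(n)$. It also covers their equicorrelated simulation model, whose largest eigenvalue grows with $p$. The rate of Cai and Zhang (2019) corresponds to the weak-signal end of the curve.

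## 3. Computation

Algorithm 1 searches over subsets. In the sparsity range of Wang et al. (2013), the following polynomial-time rule can be used. Its pilot step is iterative hard thresholding (Blumensath and Davies, 2009). The constants $C_1$ and then $C_2$ are chosen large, depending on $c_0$.

**Algorithm 2.**

1. For each $j$, let $W_j$ minimize $|w|$ subject to $|\mathbf X^Tw-e_j|_\infty\le\epsilon_1=C_1\sqrt{\log p/n}$.
2. Starting from $v=0$, repeat $\lceil\log n\rceil$ times: replace $v$ by $z(v)$ with all but its $p_0$ largest absolute entries set to zero.
3. Put $\mathcal A^*=\mathrm{Sel}(v)$, using $\hat\sigma^2=|P^\perp_{\mathrm{supp}(v)}y|^2/N$, $\omega=n^{-1/2}$ and $\eta=C_2p_0\log p/\sqrt n+L^{-1/4}$.
4. Use (2) with the least squares estimate on $\mathcal A^*$.

**Theorem 3.1.** *Assume (C1), $p\ge n$, $p_0=o(\sqrt{n/\log p})$, and that the eigenvalues of $\Sigma$ lie in $[c_0^{-1},c_0]$. Bounded $p_0$ is allowed. Then Algorithm 2 satisfies*
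$$E\log(R_n/R)\le\kappa_n\Big\{(1+o(1))p_0+C+C\sum_jq(t_j-C\eta)\Big\}.$$
*If moreover $|\beta|_{(p_0)}^2\ge C\Delta_p\log p/n$, then $\mathcal A^*=\mathrm{supp}(\beta)$ with probability $1-O(p^{-1})$. In that case, for $x>0$, $\log(R_n/R)\le C\Delta_p(p_0+x)/n$ with probability at least $1-Ce^{-x}-O(p^{-1})$.*

If $p_0\to\infty$ and $p_0\log p\sqrt{\log\log p}=o(\sqrt n)$, the shift $C\eta$ is negligible. Algorithm 2 then attains $(1+o(1))p_0\kappa_n$ as soon as $t_{p_0}\ge\sqrt{2L}+\sqrt{2\log L}$, the threshold in Remark 2.1.

## 4. Discussions

We have shown that the price of a relevant feature falls from $2L\kappa_n$ to $\kappa_n$ along a normal tail as its strength increases. Correlation among the features does not raise the minimax price once the smallest eigenvalue is fixed.

Some limitations remain. Our rules are randomized, and they use $p_0$, as does the theory for TLDA. When $q(t)\asymp1$, the rule attaining Theorem 2.3 also uses the parameters of $\Theta$. The exact constant inside the transition is attained by an exponential-time rule under (C3), and we do not know whether either restriction is necessary. The lower bounds concern the regime $\kappa_n(L+\Psi)\to0$. All results are asymptotic, and we report no numerical experiments.

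## Appendix A: Proofs

Throughout, $s=p_0$, $n$ is large and $\|h\|_M^2=h^TMh$. If a program is infeasible, any classifier may be used. In the upper bounds, $\mathcal A$ is a set of $s$ indices containing the support of $\beta$, and the $t_j$ are indexed by $\mathcal A$. For a set $S$ we write $m=|\mathcal A\setminus S|$ and $f=|S\setminus\mathcal A|$.

### A.1. Proof of Proposition 2.1 and preliminaries

Given $y$, the rows of $O_y^T\mathbf X$ are independent normal vectors with covariance $\Sigma$. The first has mean $\gamma|y|\mu_d$ and the others have mean zero. Rotational invariance gives the first claim. Normal conditioning and the Sherman–Morrison formula give the second. ∎

Direct calculation shows that
$$\sigma_n^2\le(N\gamma^2\sigma^2)^{-1}\le(1+\epsilon)\sigma_n^2,\qquad \|b\|_\Sigma^2=\gamma^2\sigma^4\Delta_p\asymp\sigma^2.\tag{A.1}$$

Call an event *likely* if it fails with probability $O(1/(np))$, and note that $e^{-sL}\le1/p$. The event $\rho\le1$ is likely and the loss is nonnegative. We may therefore prove the upper bounds in the unconditioned model.

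The singular values of an $N\times d$ standard normal matrix lie within $\sqrt d+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). There are at most $e^{6sL}$ subspaces spanned by $6s$ of the $2p$ vectors $e_j,\Gamma^{-1}e_j$. Hence the following event $\mathcal D$, which depends only on $\mathbf X$, is likely: for all $h,h'$ in any one such subspace,
$$|h^T(\mathbf X^T\mathbf X/N-\Gamma)h'|\le(\epsilon/2)\|h\|_\Gamma\|h'\|_\Gamma .\tag{A.2}$$

Let $\chi=\max_{J\subset\mathcal A^c}\{|(P_{\mathcal A\cup J}-P_{\mathcal A})\xi|^2-5L|J|\}\ge0$ and $B=|P_{\mathcal A}\xi|^2+\chi$. Then $Ee^{\chi/4}\le(1+\sqrt2e^{-5L/4})^p\le e^{s/L}$. Therefore
$$|P_{\mathcal A\cup J}\xi|^2\le B+5L|J\setminus\mathcal A|\ \text{ for all }J,\qquad EB\le s+4s/L.\tag{A.3}$$

Let $\mathcal G$ be the part of $\mathcal D$ on which
$$\big||\xi|^2/N-1\big|\le\epsilon/2,\quad |y|^2\ge N/2,\quad B\le N\epsilon^2,\quad |h^T\mathbf Z^Ty|\le\epsilon\sqrt N|y|\,\|h\|_\Sigma\ \text{ for }|h|_0\le3s.$$
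Since $\mathbf Z^Ty/|y|\sim N(0,\Sigma)$, chi-square tails and a union bound show that $\mathcal G$ is likely.

**Lemma A.1.** *Let $\hat b=\int v\,d\nu(v)$, where $\nu$ is a random distribution on $2s$-sparse vectors, independent of $\bar X$. Put*
$$\mathcal L=\sigma^{-2}\Big\{|\mathbf X(\hat b-b)|^2+\epsilon\int|\mathbf X(v-b)|^2d\nu\Big\}.$$
*There are standard normal variables $\zeta_1,\zeta_2$ such that, on $\mathcal G\cap\{\mathcal L\le n/C\}$, rule (2) satisfies*
$$\log(R_n/R)\le\kappa_n\{(1+C\epsilon+C\mathcal L/n)\mathcal L+C\zeta_1^2+C\zeta_2^2\}.$$
*Moreover, an event of probability $O(1/n)$ contributes $O(\kappa_n)$ to the expected loss.*

*Proof.* Integrating (A.2) over pairs $v-b$, $v'-b$ gives
$$N\|\hat b-b\|_\Gamma^2\le\sigma^2\mathcal L,\qquad \epsilon N\int\|v-b\|_\Gamma^2d\nu\le2\sigma^2\mathcal L.$$
By (A.1) and $\Sigma\preceq\Gamma$, the ratio $\varrho=\|\hat b-b\|_\Sigma/\|b\|_\Sigma$ satisfies $\varrho^2\le(1+\epsilon)\sigma_n^2\mathcal L/\Delta_p\le1/4$. So the $\Sigma$-angle $\varphi$ between $\hat b$ and $b$ has $1-\cos\varphi\le\varrho^2(1+\varrho^2)/2$.

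The error $R_n$ is the average of $\bar\Phi(\Delta_p^{1/2}\cos\varphi\pm d)$, where
$$d=\hat b^T\{\bar X-E\bar X-\rho_0\mathbf Z^Ty/(\gamma|y|^2)\}/\|\hat b\|_\Sigma .$$
Put $H_0=H(\Delta_p^{1/2})$. Concavity of $\log\bar\Phi$ and $\log\cosh x\le x^2/2$ yield
$$\log(R_n/R)\le H_0\Delta_p^{1/2}(1-\cos\varphi)+H_0^2d^2/2 .$$

Take $\zeta_1=\sqrt n\,\hat b^T(\bar X-E\bar X)/\|\hat b\|_\Sigma$ and $\zeta_2=b^T\mathbf Z^Ty/(|y|\,\|b\|_\Sigma)$. Applying the last condition of $\mathcal G$ to each $v-b$ gives $d^2\le C(\zeta_1^2+\zeta_2^2+\epsilon\mathcal L)/n$. Since $H_0^2\le Cn\kappa_n$, the first claim follows. The second follows from $\log(R_n/R)\le\log(1/R)\le Cn\kappa_n$. ∎

### A.2. Proof of Theorem 2.1

**Step 1: the debiasing matrix.** On $\mathcal D$, the pair $W=\mathbf X\Gamma^{-1}/N$, $\omega_0=(1+\epsilon)/\sqrt{N\lambda}$ is feasible in (3). Indeed, $\Gamma\succeq\lambda I$, so (A.2) gives $|Wu|\le\omega_0$ for every $s$-sparse unit vector $u$. For $3s$-sparse $h$ it also gives
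$$u^T(I-W^T\mathbf X)h=(\Gamma^{-1}u)^T(\Gamma-\mathbf X^T\mathbf X/N)h\le\tfrac12\epsilon\lambda^{-1/2}\|h\|_\Gamma\le\epsilon\omega_0|\mathbf Xh|.$$
Thus the solution of (3) has $\omega\le\omega_0$. By (A.1), $t_j'=|b_j|/(\sigma\omega)\ge(1-2\epsilon)t_j$.

Define
$$m_0=\#\{j\in\mathcal A:|b_j/\sigma+W_j^T\xi|\le\tau|W_j|+5\eta\omega\},\qquad f_0=\#\{j\notin\mathcal A:|W_j^T\xi|>\tau|W_j|+\eta\omega\}.$$
The matrix $W$ depends only on $\mathbf X$. Given $\mathbf X$, an index with $t_j'>5\eta$ is counted in $m_0$ with probability at most
$$\bar\Phi\{(t_j'-5\eta)\omega/|W_j|-\tau\}.\tag{A.4}$$
For every $j\in\mathcal A$, the probability is at most $\bar\Phi(t_j-6\eta-\tau)+e^{-L/4}$. For $t_j\le6\eta$ this bound exceeds one. For $6\eta<t_j\le2\tau$, use $t_j'\ge t_j-\eta$. For $t_j>2\tau$, (A.4) is at most $\bar\Phi(\tau/2)$.

Also $E(f_0\mid\mathbf X)\le2p\bar\Phi(\tau+\eta)\le se^{-\tau\eta}$. Writing $\Psi_+=\sum_j\{1+q(t_j-6\eta)\}$, we have on $\mathcal D$
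$$E(s+2Lm_0\mid\mathbf X)\le(1+\delta^2)\Psi_+,\qquad E(Lf_0\mid\mathbf X)\le\delta^2s.\tag{A.5}$$

**Step 2: the selected set.** Work on $\mathcal G$. By (A.3), $|\xi|^2-B-5sL\le N\hat\sigma^2/\sigma^2\le|\xi|^2$, so $|\hat\sigma/\sigma-1|\le\epsilon$. The threshold in (4) therefore lies between $\sigma(\tau|W_j|+2\eta\omega)$ and $\sigma(\tau|W_j|+4\eta\omega)$.

Let $|S|\le s$, $v=v(S)$, $J=J(S)$ and $\mathcal E=|\mathbf X(v-b)|^2/\sigma^2$. Comparing $v$ with $b$, which is supported on $S\cup(\mathcal A\setminus S)$, gives
$$\mathcal E\le2\sqrt{\mathcal E}\,|P_{\mathcal A\cup S\cup J}\xi|+11(\hat\sigma/\sigma)^2L(m-|J|).$$
With (A.3), this implies $\mathcal E\le4B+24L(m+f)$.

Next,
$$z(v)=b+\sigma W^T\xi+(I-W^T\mathbf X)(v-b).\tag{A.6}$$
By (3), among any $s$ indices the last term exceeds $\eta\sigma\omega$ in absolute value at most $\epsilon^2\mathcal E/\eta^2\le\delta^2\mathcal E/L$ times. The counts $m',f'$ of $\mathrm{Sel}(v)$ thus satisfy
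$$Lf'\le Lf_0+\delta^2\mathcal E,\qquad Lm'\le L(m_0+f_0)+\delta^2\mathcal E .$$
The second bound also holds when the set is truncated, because then $m'=f'$.

It follows that $L(m'+f')\le L(m_0+2f_0)+8\delta^2B+48\delta^2L(m+f)$. After $\lceil L\rceil$ iterations we therefore have $\mathcal E\le C\Xi$, where $\Xi=s+B+L(m_0+f_0)$. One more iteration shows that the counts of $\mathcal A^*$ obey
$$Lf\le Lf_0+C\delta^2\Xi,\qquad Lm\le L(m_0+f_0)+C\delta^2\Xi .\tag{A.7}$$

The minimum in Step 3 of the algorithm lies between $\sigma^2(|\xi|^2-B-5Lf)$ and $\sigma^2(|\xi|^2+12Lm)$. Put $k(\varsigma)=N\log^2(\varsigma/\sigma)$. Then $|\log(\hat\varsigma/\sigma)|\le\epsilon$ and
$$k(\hat\varsigma)\le C\{1+(|\xi|^2-N)^2/N+\epsilon^2(B+Lm+Lf)\}.\tag{A.8}$$

**Step 3: the mixture for fixed $\mathbf X$, $S$ and $\varsigma$.** Let $\nu$ be the distribution of $v_{J,r}$ under the weights $w_J(r)\,dr/(1-\delta)$, and put $u(v)=P_S^\perp\mathbf X(v-b)/\varsigma$. Let $T=T_{S,\varsigma}$ be the least nonnegative number such that
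$$\Big|\int u\,d\nu\Big|^2\le\frac{2L_\delta m+4T}{(1-\delta)^2},\qquad \int|u|^2d\nu\le\frac{2(L_\delta m+T)}{\delta^2}.\tag{A.9}$$
We claim that $Ee^{\delta T}\le4e^{s/L}$ when $y\sim N(\mathbf Xb,\varsigma^2I)$.

In this case $Y_r=r\mathbf Xb/\varsigma+\mathbb B_r$ for a standard Brownian motion $\mathbb B$. Put $d_J=P_{S\cup J}^\perp\mathbf Xb/\varsigma$, so that $u_J=u(v_{J,r})=Q_J\mathbb B_r/r-d_J$. Define
$$\Lambda_J(r)=e^{-L_\delta|J|}r^{-|J|/2}\exp\{|Q_J\mathbb B_r|^2/(2r)-d_J^T\mathbb B_r-r|d_J|^2/2\},\qquad \Lambda=\sum_J\Lambda_J.$$
Expanding $|Q_JY_r|^2$ shows that $w_J=\Lambda_J/\Lambda$. The choice $J=\mathcal A\setminus S$ has $d_J=0$, so $\Lambda\ge e^{-L_\delta m}$.

Since $Q_J$ has rank $|J|$ and $Q_Jd_J=0$, Itô's formula gives $d\Lambda_J=\Lambda_Ju_J^Td\mathbb B$. Let $\bar u=\sum_Jw_Ju_J$, $I=\int_\delta^1|\bar u|^2dr$ and $M=\int_\delta^1\bar u^Td\mathbb B$. Then $\log\Lambda(1)-\log\Lambda(\delta)=M-I/2$, and so
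$$(1-\delta)I\le2L_\delta m+2\log\Lambda(\delta)+2(M-\delta I/2).$$

Put $\Lambda'=\sum_J\Lambda_Je^{\delta r|u_J|^2/2}\ge\Lambda$. Jensen's inequality gives
$$\Big|\int u\,d\nu\Big|^2\le\frac I{1-\delta},\qquad \frac{\delta^2}2\sum_Jw_J|u_J|^2\le L_\delta m+\log\Lambda'(r)\quad(r\ge\delta).$$
Hence $T$ is at most the largest of $0$, $\log\Lambda'(\delta)$, $M-\delta I/2$ and the average of $\log\Lambda'$ over $[\delta,1]$.

The exponential supermartingale gives $Ee^{\delta(M-\delta I/2)}\le1$. Subadditivity of $x^{1-\delta}$ and independence of $Q_J\mathbb B_r$ and $d_J^T\mathbb B_r$ give
$$E\Lambda'(r)^{1-\delta}\le\sum_J\big(e^{-(1-\delta)L_\delta}\delta^{-3/2}\big)^{|J|}\le\exp\big(se^{-\delta L/2}\delta^{-3/2}\big)\le e^{s/L}.$$
Since $\delta\le1-\delta$, Jensen's inequality proves the claim.

**Step 4: data-dependent $S$ and $\varsigma$.** Suppose $|\log(\varsigma/\sigma)|\le\epsilon$. The likelihood ratio of $N(\mathbf Xb,\sigma^2I)$ to $N(\mathbf Xb,\varsigma^2I)$ has second moment
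$$\{1-(\sigma^2/\varsigma^2-1)^2\}^{-N/2}\le e^{3k(\varsigma)}.$$
By the Cauchy–Schwarz inequality, $Ee^{\delta T_{S,\varsigma}/2}\le2e^{s/(2L)+3k(\varsigma)/2}$ under the true law.

Let
$$T^*=\max_{S,\varsigma}\{\delta T_{S,\varsigma}/2-m\log L-2Lf-2k(\varsigma)\}_+,$$
where $|S|\le s$ and $\varsigma$ ranges over such grid points. We have
$$\sum_SL^{-m}e^{-2Lf}\le(1+1/L)^s(1+e^{-2L})^p\le e^{2s/L},\qquad \sum_\varsigma e^{-k(\varsigma)/2}\le C.$$
Thus $Ee^{T^*}\le Ce^{3s/L}$. In particular $ET^*\le C\delta^2s$, and $\mathcal G'=\mathcal G\cap\{T^*\le N\epsilon^2\}$ is likely.

Now take $S=\mathcal A^*$ and $\varsigma=\hat\varsigma$. The decomposition $\mathbf X(v_{J,r}-b)=\sigma P_S\xi+\varsigma u(v_{J,r})$ is orthogonal. From (A.3), (A.9) and $\epsilon\le\delta^3$, we obtain on $\mathcal G'$
$$\mathcal L\le(1+C\delta)(B+2Lm)+C\delta^{-1}\{T^*+m\log L+Lf+k(\hat\varsigma)\}.$$
In particular $\mathcal L\le Cn\epsilon^2/\delta\le\delta n$. By (A.5), (A.7) and (A.8), the term in braces has expectation at most $C\delta^2\Psi_+$ on $\mathcal G'$. Therefore
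$$E(\mathcal L;\mathcal G')\le s+E(2Lm_0;\mathcal D)+C\delta\Psi_+\le(1+C\delta)\Psi_+.\tag{A.10}$$
Lemma A.1 and $1/s\le\delta$ prove the first assertion.

Finally, $|\{\log(1+q)\}'(t)|$ is at most $H(t-\tau)\le C\sqrt{\log L}$ for $t-\tau\le2\sqrt{\log L}$. For larger $t$ it is at most $2L\phi(t-\tau)\le1$. Since $\eta\sqrt{\log L}\to0$ under (C3), (5) follows. ∎

### A.3. Proof of Theorem 2.2

**Step 1: a submodel.** Put $c=\min(c_1,c_2)$, $D^2=(1-1/L)\Delta$, $\lambda_1=\sqrt c\,\lambda$, $\lambda_2=(1+1/L)\lambda$ and $\alpha=n_0/n=1-\rho_0^2$. Define
$$\ell(u)=\ell_0+\ell_1u=(\rho_0+\alpha Du)/(1+\alpha D^2),$$
so that $0<\ell_1\le1/D$ and $|\ell_0|\le C/D$.

For a unit vector $e$, write an observation as $\sqrt{\lambda_1}\,ue+\sqrt{\lambda_2}\,x$ with $x\in e^\perp$. Code classes 1 and 2 by $Y=1$ and $Y=-1$. For $\vartheta\in e^\perp$, let
$$u\sim N(DY,1),\qquad x\mid u\sim N\big(\vartheta\{Y-\ell(u)\},I_{e^\perp}\big).\tag{A.11}$$
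This is an LDA model. Half its log-likelihood ratio is $Du+\vartheta^Tx+|\vartheta|^2\ell(u)$, and
$$\Delta_p=D^2+|\vartheta|^2,\qquad \beta=(D+\ell_1|\vartheta|^2)e/\sqrt{\lambda_1}+\vartheta/\sqrt{\lambda_2}.\tag{A.12}$$

Our prior will satisfy $|\vartheta|^2\le CsL\sigma_n^2$. Thus $|\vartheta|\le\iota D$ with $\iota^2=CsL/n=o(1/L)$, and $\Delta_p$ lies in the required range. For $w\in e^\perp$,
$$\|w_0e+w\|_\Sigma^2=(\sqrt{\lambda_1}w_0-\sqrt{\lambda_2}\,\ell_1\vartheta^Tw)^2+\lambda_2|w|^2.$$
The first term is at least $\lambda w_0^2-C\iota^2\lambda|w|^2$. Hence $\lambda_{\min}(\Sigma)\ge\lambda$, while $\lambda_{\max}(\Sigma)\le(\sqrt c+o(1))\lambda$.

**Step 2: the prior.** Write $\vartheta=\sigma_*\theta$ with $\sigma_*=(1+1/L)\sigma_n$. Let $s_1=\max(1,\#\{j:q(t_j)\le1\})$. Take $e=e_1$ if $s_1=1$, and $e\propto(a_1,\dots,a_{s_1},0,\dots,0)$ otherwise. The vector $\theta$ has independent components of two kinds.

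- Put $k=\lceil L^{1/4}\rceil$ and split $\{1,\dots,s_1\}$ into $\lceil s_1/k\rceil$ groups of size at most $k$. On each group choose orthonormal vectors perpendicular to $e$, one fewer than the size of the group. The coordinate of $\theta$ along each has density $k^{-1}\cos^2\{\pi x/(2k)\}$ on $[-k,k]$.
- To each $j\in\{s_1+1,\dots,s\}$ assign its own block of $\lfloor p/s\rfloor-1$ coordinates in $\{s+1,\dots,p\}$. At a uniform position in the block, $\theta$ equals $h_j=\max(t_j,\tau-\log L)$ plus a draw from $F$. It vanishes on the rest of the block.

Here $F$ is a fixed compactly supported distribution on $[0,\infty)$. The second construction is the standard block prior (Johnstone, 2019).

By (A.12), the nonzero coefficient in block $j$ is at least $a_j$. If $s_1=1$, then $\beta_1\ge D/\sqrt{\lambda_1}\ge a_1$. Otherwise, for $j\le s_1$ we have $t_j\ge\tau$ and $|\theta_j|\le k^{3/2}=o(\tau)$, so $\beta_j\ge(c^{1/4}-o(1))a_j$. Also $|\theta|^2\le CsL$. The prior is therefore supported on $\Theta$.

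**Step 3: the Bayes estimation risk.** The training variables $U_i=Y_i-\ell(u_i)$ have a law free of $\theta$. Given them, $z=\sum_iU_ix_i/|U|$ is sufficient and has law $N(\varpi\theta,I_{e^\perp})$, where $\varpi=\sigma_*|U|$. Writing $u_i=DY_i+\xi_i$, we have $U_i=(Y_i-\rho_0-\alpha D\xi_i)/(1+\alpha D^2)$. Thus
$$|U|^2=(1/n_0+D^2/n)^{-1}\{1+O_P(n^{-1/2})\}.$$
So $|\varpi-1|\le C/L$ with probability tending to one. Condition on such a $U$.

The van Trees inequality (Gill and Levit, 1995) bounds a Bayes risk below by the reciprocal of the sum of the model and prior Fisher informations. Each component of the first kind therefore has risk at least $(\varpi^2+\pi^2/k^2)^{-1}=1-o(1)$.

In block $j$, let $I$ be the nonzero position and $w_i=P(I=i\mid z)$. By the law of total variance, conditioning on $I$, the risk of the block is at least
$$\mathrm{mmse}(F)-o(1)+h_j^2E\sum_iw_i(1-w_i)=\mathrm{mmse}(F)-o(1)+h_j^2E(1-w_I).$$
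With probability tending to one, some $i\ne I$ has $z_i\ge\tau-L^{-1/4}$. Independently, $z_I\le\tau-2L^{-1/4}$ with probability at least
$$F(\{0\})\bar\Phi(\varpi h_j-\tau+2L^{-1/4})=(1-o(1))F(\{0\})\bar\Phi(t_j-\tau).$$
The equality uses $t_j-\tau\le2\sqrt{\log L}$. On both events, $w_I\le w_I/w_i\le\exp(-\varpi h_jL^{-1/4})\to0$. Since $h_j^2\sim2L$, the block has risk at least
$$(1-o(1))\{F(\{0\})q(t_j)+\mathrm{mmse}(F)\}.\tag{A.13}$$

Take $F$ to be the point mass at zero. The terms of $\Psi$ not accounted for sum to at most $\Psi/k+2\Psi/s$. Hence the total Bayes risk for $\theta$ is at least $(1-o(1))\Psi$.

**Step 4: from estimation to classification.** Fix $K\ge2$ and points $\theta^1,\dots,\theta^K$ in the support of the prior. Put $V=\sum_i|\theta^i-\bar\theta|^2$. Let $R_i$ be their Bayes errors and $R_i(\psi)$ the errors of an arbitrary classifier $\psi$ with values $\pm1$. We claim that, uniformly,
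$$\sum_i\{R_i(\psi)/R_i-1\}\ge(1-o(1))\kappa_nV.\tag{A.14}$$

For $\vartheta_i=\sigma_*\theta^i$, half the log-likelihood ratio is $D_i\{u-u_i(x)\}$, where
$$D_i=D+\ell_1|\vartheta_i|^2,\qquad u_i(x)=-(\vartheta_i^Tx+\ell_0|\vartheta_i|^2)/D_i.$$
Let $\Delta_i=D^2+|\vartheta_i|^2$, and let $p_i$ be the density of (A.11) at $Y=0$. The two class densities are $p_i\exp\{-\Delta_i/2\pm D_i(u-u_i)\}$. Since $|\sinh x|\ge|x|$,
$$R_i(\psi)/R_i-1\ge\sqrt{2\pi}\,H(\Delta_i^{1/2})D_i\int_{\psi\ne\mathrm{sign}(u-u_i)}|u-u_i|\,p_i\,du\,dx .$$

Let $\mathcal X=\{x:\max_i|\vartheta_i^Tx|\le\sqrt\iota D\}$. For $x\in\mathcal X$ we have $|u_i|\le2\sqrt\iota$. If also $|u|\le2\sqrt\iota$, then $\sqrt{2\pi}\,p_i(u,x)$ is $1+o(1)$ times the standard normal density of $x$. Whatever the values of $\psi$, the sum over $i$ of the unweighted integrals over $|u|\le2\sqrt\iota$ is at least
$$\int\min\Big\{\sum_i(u-u_i)_+,\sum_i(u_i-u)_+\Big\}du=\frac12\sum_i(u_i-\bar u)^2.$$

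For standard normal $x$, each $u_i-\bar u$ is normal and $P(\mathcal X^c)\le K\iota$. By the Cauchy–Schwarz inequality, restriction to $\mathcal X$ changes $E(u_i-\bar u)^2$ by a factor $1-o(1)$. Moreover, $|1/D_i-1/D_l|\,|\vartheta_l|\le2\iota^2|\vartheta_i-\vartheta_l|/D$. Thus
$$E(u_i-u_l)^2\ge|\vartheta_i/D_i-\vartheta_l/D_l|^2\ge(1-o(1))|\vartheta_i-\vartheta_l|^2/D^2.$$
The identity $\sum_i(u_i-\bar u)^2=K^{-1}\sum_{i<l}(u_i-u_l)^2$ now gives (A.14).

**Step 5: conclusion.** Draw $\theta^1,\dots,\theta^K$ independently from the posterior. For $x_i\ge0$ we have $\sum_i\log(1+x_i)\ge\log(1+\sum_ix_i)$. So, given $U$, any trained classifier has Bayes loss at least $K^{-1}E\log(1+\kappa'V)$, where $\kappa'=(1-o(1))\kappa_n$.

By Step 3, $EV\ge v_0=(1-o(1))(K-1)\Psi$. Also $V$ is a sum of independent terms in $[0,CKL]$, one for each component of the prior. Hence $V'=v_0V/EV\le V$ has $EV'^2\le v_0^2+CKLv_0$. Using $\log(1+x)\ge x-x^2$,
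$$E\log(1+\kappa'V)\ge\kappa'v_0\{1-\kappa'(v_0+CKL)\}=(1-o(1))(K-1)\kappa_n\Psi .$$
Let $n\to\infty$ and then $K\to\infty$. ∎

### A.4. Proof of Theorem 2.3

Passing to subsequences, we may assume $q(t)\to c\in[0,\infty]$. On $\Theta$, the true strengths are at least $t$, and the true $\kappa_n$ is $1+o(1)$ times its nominal value. If $c=0$ or $c=\infty$, the result follows from Theorems 2.1 and 2.2 and (6).

Let $0<c<\infty$. For the lower bound, use the proof in A.3 with $s_1=1$ and arbitrary $F$. By (A.13), $\liminf\mathcal R/(s\kappa_n)\ge G(c)$. It remains to prove the upper bound.

**Step 1: a scalar correction.** For $g\in C_c^\infty(\mathbb R)$ and $Z\sim N(0,1)$, put $M_g(\theta)=E\{Z+g(\theta+Z)\}^2$, with $M_g(\infty)=1$. We claim that
$$\inf_g\max\Big\{c+M_g(0),\ \sup_{\theta\ge0}M_g(\theta)\Big\}\le G(c).\tag{A.15}$$

The functional $cF(\{0\})+\int M_g\,dF$ is convex and continuous in $g$. It is affine and upper semicontinuous in $F$ on the compact convex set of distributions on $[0,\infty]$. By the minimax theorem of Sion (1958), the infimum over $g$ and the maximum over $F$ may be exchanged.

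Let $f_F=\int_{[0,\infty)}\phi(\cdot-\theta)\,dF$ and $\mathcal I(F)=\int f_F'^2/f_F$. Then $\int M_g\,dF=1+\int(g^2f_F-2gf_F')$, whose infimum is $1-\mathcal I(F)$. For compactly supported $F$ this equals $\mathrm{mmse}(F)$, which is the identity of Brown (1971).

For general $F$, move the mass outside $[0,k]$ to the $\cos^2$ density on $[0,2k]$. By subadditivity, the new distribution has $\mathcal I\le\mathcal I(F1_{[0,k]})+\pi^2/k^2$. This bound tends to $\mathcal I(F)$ by dominated convergence, with dominating function $\int_{[0,\infty)}(x-\theta)^2\phi(x-\theta)\,dF$. This proves (A.15). Fix $g$ from now on.

**Step 2: the rule.** Set aside $\lfloor n/L\rfloor$ of the vectors $Z_i$ to estimate the $\Sigma_{jj}$, and reduce $N$ accordingly. This changes (A.1) by a factor $1+O(1/L)$, which $\delta$ and $\eta$ absorb. Let $\mathcal C=\{j:\hat\Sigma_{jj}\le(1+2\delta)\lambda\}$.

Since $\delta^2n/L\gg\log(np)$, it is likely that $\Sigma_{jj}\le(1+3\delta)\lambda$ on $\mathcal C$ and $\Sigma_{jj}\ge(1+\delta)\lambda$ off $\mathcal C$. Condition on such a $\mathcal C$. The inequality $\Sigma^{-1}\preceq\{(1+c_1)\lambda I-\Sigma\}/(c_1\lambda^2)$ gives $(\Gamma^{-1})_{jj}\le(1-\delta/c_1)/\lambda$ off $\mathcal C$.

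Run Algorithm 1 with $\omega=\omega_0$, choosing $W$ as a function of $(\mathbf X,\mathcal C)$ to satisfy (3) and
$$|Wu|\le\omega|u|\ \text{ for }|u|_0\le s,\qquad |W_j|^2\le(1-\delta/c_1)\omega^2\ \text{ for }j\notin\mathcal C.$$
The matrix $\mathbf X\Gamma^{-1}/N$ is still feasible on $\mathcal D$. So A.2 applies, with $\Psi_+=O(s)$ and $t_j'\ge t-\eta$.

Let $z$ be the last vector computed from (4), let $S=\mathcal A^*$, and put
$$\tilde g(x)=g(x-t)-g(-x-t),\qquad u_j=\tilde g\{z_j/(\hat\sigma\omega)\}1\{j\in S\cap\mathcal C\}.$$
Add to $\hat b$, and to every $v_{J,r}$, the vector $v'$ supported on $S$ with $\mathbf Xv'=(\hat\sigma/\omega)P_SWu$.

**Step 3: the risk.** Expectations in this step are restricted to $\mathcal G'$. Since $|u|^2\le Cs$, we still have $\mathcal L=o(n)$, and the $\epsilon$-term of $\mathcal L$ has expectation $o(s)$. Up to terms of expectation $o(s)$, the correction increases $\mathcal L$ by at most
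$$2\xi^TP_SWu/\omega+|u|^2.\tag{A.16}$$
We make three replacements in (A.16). By the Cauchy–Schwarz inequality, each costs $o(s)$ in expectation.

First, replace $u$ by $u^0_j=\tilde g\{(b_j/\sigma+W_j^T\xi)/\omega\}1\{j\in\mathcal A\cap\mathcal C\}$. The function $\tilde g$ is bounded, Lipschitz and supported in $[-2\tau,2\tau]$. So (A.6) gives $|u-u^0|^2\le C(m+f+\epsilon^2\mathcal E+s\epsilon^2\tau^2)$, which has expectation $o(s)$.

Second, replace $P_S$ by $P_{\mathcal A}$. We have $|(P_{\mathcal A\cup S}-P_{\mathcal A})\xi|^2\le\chi+5Lf$. For fixed $S$, $|(P_{\mathcal A\cup S}-P_S)\xi|^2$ is $\chi^2_m$, and $\sum_S2^{m/2}L^{-m}e^{-2Lf}\le e^{3s/L}$. Thus
$$E\max_S\{|(P_{\mathcal A\cup S}-P_S)\xi|^2/4-m\log L-2Lf\}\le3s/L .$$
With (A.5) and (A.7), this gives $E|(P_S-P_{\mathcal A})\xi|^2=o(s)$.

Third, replace $P_{\mathcal A}$ by the identity. For $j\in\mathcal A\cap\mathcal C$, let $h=e_j-\mu_{d,j}\beta/\Delta_p$. This vector is supported on $\mathcal A$ and has $\mu_d^Th=0$. Hence $\|h\|_\Gamma^2=\Sigma_{jj}-\mu_{d,j}^2/\Delta_p\le(1+3\delta)\lambda$ and $\omega|\mathbf Xh|\le1+o(1)$. By (3), $W_j^T\mathbf Xh\ge h_j-2\epsilon$, so
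$$1\ge|W_j|/\omega\ge|P_{\mathcal A}W_j|/\omega\ge1-o(1)-|\mu_{d,j}\beta_j|/\Delta_p .$$
Now $\sum_j|\mu_{d,j}\beta_j|\le|\mu_d||\beta|\le C\Delta_p$. Therefore $\sum_{j\in\mathcal A\cap\mathcal C}|P_{\mathcal A}^\perp W_j|^2/\omega^2=o(s)$, as required. This also shows that $|W_j|/\omega=1-o(1)$ for all but $o(s)$ of these indices.

The resulting expression is $\sum_j\{2u_j^0W_j^T\xi/\omega+(u_j^0)^2\}$. Its second moment is $O(s^2)$, so we may enlarge $\mathcal G'$ to $\mathcal D$ at cost $o(s)$. Its expectation is then $\sum_{j\in\mathcal A\cap\mathcal C}\{M_g(t_j'-t)-1\}+o(s)$.

For $j\notin\mathcal C$, (A.4) is $o(1/L)$, because $\delta\tau\to\infty$. Combining these facts with (A.10), the corrected rule has
$$E(\mathcal L;\mathcal G')\le|\mathcal A\setminus\mathcal C|+\sum_{j\in\mathcal A\cap\mathcal C}\{M_g(t_j'-t)+q(t_j'-5\eta)\}+o(s).$$

If $t_j'-t\ge(\log L)^{-1/4}$, then $q(t_j'-5\eta)=o(1)$, since $H(t-\tau)\sim\sqrt{2\log L}$. Otherwise $t_j'-t=o(1)$, and the summand is at most $M_g(0)+c+o(1)$. As $\sup_{\theta\ge0}M_g(\theta)\ge1$, Lemma A.1 and (A.15) give $\limsup\mathcal R/(s\kappa_n)\le G(c)$. ∎

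### A.5. Proof of Theorem 3.1

Here $L\asymp\log p$, and A.1 does not require $s\to\infty$. Let $P_y^\perp$ project onto $y^\perp$, and put $w_j=P_y^\perp\mathbf Z\Sigma^{-1}e_j/(N-1)$. Then $\mathbf X^Tw_j=\hat\Sigma\Sigma^{-1}e_j$, where $(N-1)\hat\Sigma$ is Wishart with $N-1$ degrees of freedom and scale $\Sigma$.

By Bernstein's inequality, with probability $1-O(p^{-1})$ every $w_j$ is feasible and has norm at most $\omega_0\asymp n^{-1/2}$. The minimizers depend only on $\mathbf X$. So with probability $1-O(p^{-1})$, the event $\mathcal G$ holds and
$$\max_j|W_j|\le\omega_0,\qquad |W^T\xi|_\infty\le C\sqrt{L/n}.$$
Work on this event.

If keeping the $s$ largest entries of $z$ drops an index of $\mathcal A$, then it keeps an index outside $\mathcal A$. Hence the thresholded vector $v^+$ has $|v^+-b|_\infty\le2|z-b|_\infty$. By (A.6),
$$|v^+-b|_\infty\le C\sigma\sqrt{L/n}+4s\epsilon_1|v-b|_\infty .$$
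Since $s\epsilon_1\to0$ and $|b|_\infty\le C\sigma$, the final pilot has $|v-b|_\infty+|z(v)-b|_\infty\le C\sigma\sqrt{L/n}$. The bias in (A.6) is then at most $C\sigma sL/n\le\sigma\eta\omega$ in every coordinate.

Suppose $|S|\le s$ and $|b_{S^c}|=o(\sigma)$. Let $v'$ be the multiple of $b_S$ with $\mu_d^T(v'-b)=0$, and let $\varphi$ be the $\Sigma$-angle between $b_S$ and $b$. By (A.1), $\|v'-b\|_\Gamma=\|b\|_\Sigma\tan\varphi\le2\|b_{S^c}\|_\Sigma$. Thus
$$|P_S^\perp\mathbf Xb|^2\le Cn|b_{S^c}|^2.\tag{A.17}$$
Applying (A.17) to $S=\mathrm{supp}(v)$ and using (A.3), we get $|\hat\sigma/\sigma-1|\le C\sqrt{sL/n}$. For large $C_2$, the threshold therefore lies between the two bounds in Step 2 of A.2. Consequently $f\le f_0$ and $m\le m_0+f_0$.

A missed feature either fails the threshold or is displaced by an index outside $\mathcal A$. In both cases $|b_j|\le C\sigma\sqrt{L/n}$. By (A.3) and (A.17),
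$$\mathcal L\le(1+\epsilon)(B+5Lf+CLm)=o(n).$$
Step 1 of A.2 applies with $(\omega,\eta)$ replaced by $(\omega_0,\eta\omega/\omega_0)$. It gives $E(Lf_0)=o(s)$ and $E(2Lm_0)\le\sum_jq(t_j-C\eta)+o(s)$ on our event. Lemma A.1 proves the first assertion.

Under the additional signal condition, every $|z_j|$ with $j\in\mathcal A$ exceeds both the threshold and $\max_{i\notin\mathcal A}|z_i|$. Hence $\mathcal A^*=\mathcal A$ and $\mathcal L=(1+\epsilon)|P_{\mathcal A}\xi|^2$. Lemma A.1 and chi-square tails complete the proof. ∎

## References

Abraham, K., Castillo, I., Roquain, E., 2024. Sharp multiple testing boundary for sparse sequences. Ann. Statist. 52.

Bickel, P.J., 1983. Minimax estimation of the mean of a normal distribution subject to doing well at a point. In: Recent Advances in Statistics. Academic Press.

Bickel, P.J., Levina, E., 2004. Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations. Bernoulli 10.

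Blumensath, T., Davies, M.E., 2009. Iterative hard thresholding for compressed sensing. Appl. Comput. Harmon. Anal. 27.

Brown, L.D., 1971. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. Ann. Math. Statist. 42.

Cai, T., Liu, W., 2011. A direct estimation approach to sparse linear discriminant analysis. J. Amer. Statist. Assoc. 106.

Cai, T., Zhang, L., 2019. High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. J. R. Stat. Soc. B 81.

Davidson, K.R., Szarek, S.J., 2001. Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, Vol. I. North-Holland.

Efron, B., 1975. The efficiency of logistic regression compared to normal discriminant analysis. J. Amer. Statist. Assoc. 70.

Fan, J., Feng, Y., Tong, X., 2012. A road to classification in high dimensional space: the regularized optimal affine discriminant. J. R. Stat. Soc. B 74.

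Gaynanova, I., Kolar, M., 2015. Optimal variable selection in multi-group sparse discriminant analysis. Electron. J. Stat. 9.

George, E.I., Liang, F., Xu, X., 2006. Improved minimax predictive densities under Kullback–Leibler loss. Ann. Statist. 34.

Gill, R.D., Levit, B.Y., 1995. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1.

Javanmard, A., Montanari, A., 2014. Confidence intervals and hypothesis testing for high-dimensional regression. J. Mach. Learn. Res. 15.

Johnstone, I.M., 2019. Gaussian Estimation: Sequence and Wavelet Models. Book draft.

Kolar, M., Liu, H., 2015. Optimal feature selection in high-dimensional discriminant analysis. IEEE Trans. Inform. Theory 61.

Mai, Q., Zou, H., Yuan, M., 2012. A direct approach to sparse discriminant analysis in ultra-high dimensions. Biometrika 99.

Ndaoud, M., 2019. Interplay of minimax estimation and minimax support recovery under sparsity. In: Algorithmic Learning Theory. arXiv:1810.05478.

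Ndaoud, M., 2020. Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach. arXiv:2008.12236.

Sion, M., 1958. On general minimax theorems. Pacific J. Math. 8.

Wang, C., Cao, L., Miao, B., 2013. Optimal feature selection for sparse linear discriminant analysis and its applications in gene expression data. Comput. Statist. Data Anal. 66. arXiv:1206.1660.

Yang, Y., Barron, A., 1999. Information-theoretic determination of minimax rates of convergence. Ann. Statist. 27.

Zhang, C.-H., Zhang, S.S., 2014. Confidence intervals for low dimensional parameters in high dimensional linear models. J. R. Stat. Soc. B 76.

Zhang, Y., Li, Z., Liu, S., Wang, X., Yin, J., 2025. Rethinking hard thresholding pursuit: full adaptation and sharp estimation. arXiv:2501.02554.
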